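# Posterior Average Effects under Pairwise Independence: Minimax Bounds in the Normal Fixed-Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme and Weidner (2022a) justify posterior average effects (PAE) by their worst-case specification error when the dependence among unobservables is left free. Under mutual independence this justification is lost, because deconvolution is consistent. We ask what can be gained from *pairwise* independence. The target is the distribution function of the effect at a fixed point, in the fixed-effects model with $J\ge2$ measurements. The effect and the errors are pairwise independent, and their law lies in a Pearson $\chi^2$ neighborhood of size $\epsilon\le1$ of the normal model. We show that the minimax specification error over all estimators is of exact order
$$\epsilon^{1/2}\left[J^{-p}+\big(J+\log(1/\epsilon)\big)^{-1/4}\right],$$
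where $p$ is $1/4$, $3/4$ or $3/2$ according as the effect variance is below, equal to, or above the error variance. The error of the PAE is of order $\epsilon^{1/2}J^{-1/4}$. Hence, for every fixed $\epsilon$, no estimator improves on the PAE by more than a constant factor. When the effect variance is the smaller one, and $\epsilon\to0$ and then $J\to\infty$, the PAE is within 6% of optimal at the reference median.

## 1 Introduction

Researchers who observe several noisy measurements per teacher, hospital or neighborhood often wish to report the share of units whose effect lies below a threshold. One way to do so is to fit a normal model, compute each unit's posterior probability of lying below the threshold, and average. Bonhomme and Weidner (2022a, BW hereafter) call this a posterior average effect. They prove that it minimizes worst-case specification error in small Pearson neighborhoods of the reference model, and that it is within a factor two of the minimum in neighborhoods of any size.

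These results allow the errors to depend on the effect in arbitrary ways. BW point out that matters change if the effect and the errors are mutually independent. The lemma of Kotlarski (1967) then identifies the target, so the best specification error is zero, while the PAE remains inconsistent. This leaves open whether the case for the PAE survives any serious exogeneity assumption.

In this paper we impose that each error is independent of the effect and of each other error. Bias and heteroskedasticity related to the effect are thus excluded. With two measurements, the only part of Kotlarski's independence assumption that we leave out is the one involving all three variables at once. We work in Pearson neighborhoods of size $\epsilon\le1$ around the normal model, and we obtain three findings.

First, the target is not identified, however many measurements there are and however small the neighborhood is. For fixed $\epsilon$, we construct two distributions that generate the same data and whose targets differ by a constant fraction of the worst-case error of the PAE, uniformly in the number $J$ of measurements. No estimator can therefore improve on the PAE's rate of $J^{-1/4}$.

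Second, in the local limit $\epsilon\to0$ there is a phase transition at the point where the effect and an individual error have equal variances. The best rate is $J^{-1/4}$ when the effect variance is smaller, $J^{-3/4}$ at equality, and $J^{-3/2}$ when it is larger. In the first case we also find the limiting efficiency of the PAE.

Third, we determine the order of the minimax error jointly in $J$ and $\epsilon$. It shows that the gains suggested by the local analysis only appear when $\log(1/\epsilon)$ is large relative to $J$.

**Related literature and outline.** The closest work is BW. Their theorems permit moment restrictions on observables, and do not cover independence restrictions on unobservables. Posterior means of empirical distribution functions appear earlier in Shen and Louis (1998). Bonhomme and Weidner (2022b) minimize local mean squared error under misspecification, and Christensen and Connault (2023) compute bounds in divergence neighborhoods. Jochmans and Weidner (2024) correct the bias of estimated distribution functions for large $J$, under smoothness conditions that we do not impose.

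Kotlarski's assumptions have been relaxed by Schennach (2004, 2019), Evdokimov and White (2012) and Ben-Moshe (2018), among others. Mesters and Zwiernik (2024) and Ribot *et al.* (2025) weaken independence in the related problem of recovering a mixing matrix. We are not aware of earlier bounds on latent distributions under pairwise independence. Our use of two-point bounds, and of their duality with linear estimators, follows Donoho (1994). Our main tool is the transform of Bargmann (1961).

Section 2 explains the mechanism with two measurements. Section 3 gives the framework and results, and Section 4 concludes. Proofs are in the appendix.

## 2 Motivating example: two measurements

Let $Y_1=\alpha+\varepsilon_1$ and $Y_2=\alpha+\varepsilon_2$, where $\alpha,\varepsilon_1,\varepsilon_2$ have mean zero and are pairwise independent. Their characteristic functions satisfy
$$\phi_{Y_1}(t)\,\phi_{Y_2}(-t)=|\phi_\alpha(t)|^2\,\phi_{Y_1-Y_2}(t).$$
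The data thus reveal $|\phi_\alpha|$ near zero, and with it every even cumulant of $\alpha$.

Odd cumulants behave differently. We have
$$\mathbb E Y_j^3=\mathbb E\alpha^3+\mathbb E\varepsilon_j^3,\qquad \mathbb EY_1^2Y_2=\mathbb EY_1Y_2^2=\mathbb E\alpha^3+2\,\mathbb E\alpha\varepsilon_1\varepsilon_2 .$$
Pairwise independence does not force the last term to vanish. If we raise $\mathbb E\alpha^3$ by $k$, lower each $\mathbb E\varepsilon_j^3$ by $k$, and lower $\mathbb E\alpha\varepsilon_1\varepsilon_2$ by $k/2$, then no third moment of the data changes.

This also gives intuition for the role of the variances. Let $r$ be the ratio of the standard deviations of $\alpha$ and $\varepsilon_j$. With $J$ measurements, a change in the $m$-th cumulant of $\alpha$ must be offset in all $J$ errors. To first order, the offsets use up $Jr^{2m}$ times as much divergence as the change itself. The orders that drive the error of the PAE are proportional to $J$, so the offsets are almost free when $r<1$ and very costly when $r>1$.

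## 3 Framework and main results

### 3.1 Neighborhoods, estimators, and worst-case specification error

For each unit we observe $Y=(Y_1,\dots,Y_J)$, where
$$Y_j=\alpha+\varepsilon_j,\qquad j=1,\dots,J,\qquad J\ge2 .$$
Under the reference model, $\alpha\sim\mathcal N(\mu,s_\alpha^2)$ and $\varepsilon_j\sim\mathcal N(0,s_\varepsilon^2)$ are mutually independent. We write $\mathbb E_*$ for expectations under this model. As in BW, the parameters $\mu$, $s_\alpha>0$ and $s_\varepsilon>0$ are held at their population values. The target is $F_\alpha(a)=\mathbb E\,\delta$, with $\delta=\mathbf 1\{\alpha\le a\}$. Let
$$r=\frac{s_\alpha}{s_\varepsilon},\qquad z=\frac{a-\mu}{s_\alpha},\qquad p=\begin{cases}1/4&\text{if } r<1,\\ 3/4&\text{if } r=1,\\ 3/2&\text{if } r>1.\end{cases}$$
Throughout, the positive constants $c$, $C$ and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $r$ and $z$.

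We describe a law of $(\alpha,\varepsilon_1,\dots,\varepsilon_J)$ by its density $f$ relative to the reference law. The neighborhood $\Gamma^{\rm pw}_\epsilon$ consists of all $f$ such that:

1. $\frac12\mathbb E_*(f-1)^2\le\epsilon$;
2. each of $\alpha,\varepsilon_1,\dots,\varepsilon_J$ has its reference mean and variance;
3. $\alpha,\varepsilon_1,\dots,\varepsilon_J$ are pairwise independent.

This is a subset of BW's Pearson neighborhood with mean and covariance restrictions on $Y$.

For $\gamma$ with $\mathbb E_*\gamma(Y)^2<\infty$, the sample average of $\gamma(Y)$ has worst-case specification error
$$b_\epsilon(\gamma)=\sup_{f\in\Gamma^{\rm pw}_\epsilon}\big|\mathbb E_f\,\gamma(Y)-\mathbb E_f\,\delta\big| .$$
The PAE corresponds to $\gamma^{\rm P}(Y)=\mathbb E_*[\delta\mid Y]$. Deconvolution is nonlinear in the distribution of the data, so our benchmark is
$$R_\epsilon=\inf_\Psi\ \sup_{f\in\Gamma^{\rm pw}_\epsilon}\big|\Psi(P^Y_f)-\mathbb E_f\,\delta\big|\ \le\ \inf_\gamma b_\epsilon(\gamma),$$
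where $\Psi$ is an arbitrary function of the law $P_f^Y$ of $Y$. Equivalently, $2R_\epsilon$ is the supremum of the difference in targets between two members of $\Gamma^{\rm pw}_\epsilon$ with the same $P^Y_f$.

### 3.2 Result under small-$\epsilon$ misspecification

Let $\varphi$ be the standard normal density and $He_m$ the monic Hermite polynomials. For $m\ge1$, the Hermite coefficients of $\delta$ are $c_m=-\varphi(z)He_{m-1}(z)/\sqrt{m!}$.

**Lemma 1.** *For every $J\ge2$,*
$$\lim_{\epsilon\to0}\frac{R_\epsilon^2}{2\epsilon}=\lim_{\epsilon\to0}\frac{\inf_\gamma b_\epsilon(\gamma)^2}{2\epsilon}=V_J=\sum_{m\ge3,\ m\text{ odd}}c_m^2\,\omega_m ,$$
*where the weights $\omega_m$, defined in (S1), satisfy uniformly in $J$ and odd $m\ge3$*
$$\omega_m\asymp\frac{\min(1,m^2/J^2)}{1+Jr^{2m}}. \tag{1}$$

The denominator in (1) is the cost of the offsets described in Section 2. Summing over $m$ gives the phase transition.

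**Theorem 1.** *(i) For $J\ge2$ we have $V_J^{1/2}\asymp J^{-p}$.*

*(ii) If $r<1$, then*
$$\lim_{J\to\infty}\lim_{\epsilon\to0}\frac{b_\epsilon(\gamma^{\rm P})}{R_\epsilon}=\begin{cases}\kappa&\text{if }a=\mu,\\ \sqrt2\,\kappa&\text{if }a\ne\mu,\end{cases}\qquad \kappa^2=\frac{\int_0^\infty(1-e^{-\lambda}-\lambda e^{-2\lambda})\lambda^{-3/2}d\lambda}{\int_0^\infty\big(1-(e^{\lambda}-\lambda)^{-1}\big)\lambda^{-3/2}d\lambda}.$$

Numerically, $\kappa\approx1.054$ and $\sqrt2\,\kappa\approx1.491$. The median is special because there $\delta-\frac12$ is an odd function of $\alpha-\mu$, so that knowing the even cumulants is of no first-order use.

### 3.3 Result under fixed-$\epsilon$ misspecification

Our main result involves no limit in either $J$ or $\epsilon$.

**Theorem 2.** *Uniformly over $J\ge2$ and $0<\epsilon\le1$,*
$$R_\epsilon\ \asymp\ \inf_\gamma b_\epsilon(\gamma)\ \asymp\ \epsilon^{1/2}\left[J^{-p}+\big(J+\log(1/\epsilon)\big)^{-1/4}\right],\qquad b_\epsilon(\gamma^{\rm P})\asymp\epsilon^{1/2}J^{-1/4}.$$
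*In particular, along any sequence of pairs $(J,\epsilon)$ with $J\to\infty$, the ratio $b_\epsilon(\gamma^{\rm P})/R_\epsilon$ is bounded if and only if $r<1$ or $\log(1/\epsilon)=O(J)$.*

When $r\ge1$, the second term in the bound is missed by linearization. It arises because the neighborhood contains laws in which a fraction of order $\epsilon^{1/2}$ of the units have effects with a small variance. Within this group the variance ratio is below one, and the offsets are again almost free.

### 3.4 Discussion

**The factor two.** For $r<1$, a constant-factor guarantee like Theorem 3 of BW survives pairwise independence, for all $J\ge2$ and $\epsilon\le1$. For $r\ge1$, no constant works for all $J$ and $\epsilon$. One constant does work on the whole range $e^{-J}\le\epsilon\le1$.

**Weaker restrictions.** Our upper bound for the PAE holds on the entire Pearson ball. When $r<1$ or $\epsilon\ge e^{-J}$, the PAE is therefore rate-optimal in every class between $\Gamma_\epsilon^{\rm pw}$ and that ball. An example is the class that only adds the restriction $\mathbb E[\varepsilon_j\mid\alpha]=0$.

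**Stronger restrictions.** All laws in a Pearson ball have finite exponential moments. If the single triple $(\alpha,\varepsilon_1,\varepsilon_2)$ is mutually independent, with mean-zero errors, the law of $\alpha$ is therefore identified (Evdokimov and White, 2012). The failure under pairwise independence is not due to zeros of characteristic functions. In the pairs constructed for Lemma S2, those of $\alpha$ and of each $\varepsilon_j$ vanish nowhere.

**Sampling error.** The lower bounds come from pairs of laws with identical data distributions. They thus bound the maximal expected absolute error of every estimator, at every sample size. The upper bounds concern specification error only. The functions $\gamma$ that attain them may depend on $\epsilon$, and we do not control their variance.

## 4 Conclusion

In Pearson neighborhoods of the normal fixed-effects model, BW's case for the posterior estimator of a distribution function does not rest on dependence between the effect and any one error. At any fixed $\epsilon\le1$, ruling out all pairwise dependence lowers the best attainable specification error by at most a constant factor. A better rate in $J$ requires further assumptions, such as joint independence or smoothness. We have not treated other divergences, and the exact constants for fixed $\epsilon$ remain open.

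## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics* 14.

Ben-Moshe, D. (2018). Identification of joint distributions in dependent factor models. *Econometric Theory* 34.

Bonhomme, S., and M. Weidner (2022a). Posterior average effects. *Journal of Business & Economic Statistics* 40. arXiv:1906.06360.

Bonhomme, S., and M. Weidner (2022b). Minimizing sensitivity to model misspecification. *Quantitative Economics* 13. arXiv:1807.02161.

Christensen, T., and B. Connault (2023). Counterfactual sensitivity and robustness. *Econometrica* 91.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Evdokimov, K., and H. White (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.

Jochmans, K., and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40. arXiv:1803.04991.

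Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Mesters, G., and P. Zwiernik (2024). Non-independent components analysis. *Annals of Statistics* 52. arXiv:2206.13668.

Ribot, A., A. Seigal, and P. Zwiernik (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Schennach, S. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

Schennach, S. (2019). Convolution without independence. *Journal of Econometrics* 211.

Shen, W., and T. Louis (1998). Triple-goal estimates in two-stage hierarchical models. *Journal of the Royal Statistical Society B* 60.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

# APPENDIX

## S1 Proofs of Lemma 1 and Theorems 1 and 2

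### S1.1 Notation and intermediate lemmas

Let $L=\log(1/\epsilon)$ and $\theta=1/(1+Jr^2)\asymp1/J$. Put $Z_0=(\alpha-\mu)/s_\alpha$ and $Z_j=-\varepsilon_j/s_\varepsilon$, so that $Z$ is standard normal under the reference model. Norms and inner products are those of $L^2$ under this model. The *transform* of $h\in L^2$ is the entire function
$$\widehat h(x)=\mathbb E_*\big[h(Z)\,e^{x'Z-x'x/2}\big],\qquad x=(x_0,\dots,x_J).$$
It maps $\prod_iHe_{m_i}(Z_i)$ to $\prod_ix_i^{m_i}$. We identify $h$ with $\widehat h$ inside norms and inner products. Monomials are then orthogonal, with squared norms $\prod_im_i!$. Moreover, $\|h\|^2=\mathbb E|\widehat h(\zeta)|^2$ for a standard complex normal vector $\zeta$ (Bargmann, 1961).

Write $u_0=x_0$, $u_j=rx_j$ for $j\ge1$, $S=\sum_{i=0}^Ju_i$, and $H=\{x:S=0\}$. The *plane* $(i,j)$ is the set where all coordinates other than $x_i,x_j$ vanish. We use three facts.

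* **Data.** As $x$ ranges over $H$, $x'Z$ ranges over the linear combinations of the $Y_j-\mu$. Hence $\mathbb E_*[h\mid Y]=0$ if and only if $\widehat h=0$ on $H$. Two densities give the same law of $Y$ if and only if their transforms agree on $H$.
* **Pairs.** The transform of $\mathbb E_*[h\mid Z_i,Z_j]$ is the restriction of $\widehat h$ to the plane $(i,j)$. Conditions 2 and 3 therefore hold if $\widehat f=B(u_i)B(u_j)$ on every plane, with $B(u)=1+O(u^3)$.
* **Boundedness.** An exponential sum $P=\sum_k\beta_ke^{\mathrm ik'x}$ is the transform of $\sum_k\beta_ke^{|k|^2/2}e^{\mathrm ik'Z}$. This function is bounded by $[P]:=\sum_k|\beta_k|e^{|k|^2/2}$.

Let $\Pi$ be the orthogonal projection onto the span of the monomials that involve exactly two variables. Define
$$\mathcal T=\{h:\Pi h=0,\ h\perp\text{polynomials of degree}\le2\},\qquad\mathcal K=\{h\in\mathcal T:\widehat h=0\text{ on }H\}.$$
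The space $\mathcal K$ is the orthogonal sum of its homogeneous parts $\mathcal K_m$, $m\ge3$. With $E_0=x_0^m/\sqrt{m!}$, set
$$\omega_m=\max_{P\in\mathcal K_m,\ \|P\|\le1}\langle P,E_0\rangle^2,\qquad V_J=\max_{h\in\mathcal K,\ \|h\|\le1}\langle\delta,h\rangle^2=\sum_{m\ge3}c_m^2\omega_m. \tag{S1}$$

The asymptotic formula for Hermite polynomials at a fixed point (Szegő, 1975, Section 8.22) gives
$$c_m^2=\frac{\varphi(z)}{\pi}\,m^{-3/2}\left[\cos^2\!\Big(z\sqrt m-\frac{(m-1)\pi}2\Big)+o(1)\right]. \tag{S2}$$
For $z\ne0$, the sum of $\cos(2z\sqrt m)$ over the odd, or over the even, $m\le M$ is $O(\sqrt M)$, by comparison with an integral. Thus the $c_m^2$ with odd $m\in[J,2J]$ sum to order $J^{-1/2}$ for large $J$, whatever $z$ is.

Suppose next that $0\le g_J(m)\lesssim\min(1,m/J)$, and that $g_J(m)\to g(\lambda)$ whenever $J\to\infty$ and $m\theta\to\lambda\in(0,\infty)$, with $g$ continuous. The same estimates and a Riemann sum give
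$$\theta^{-1/2}\sum_{m\ge3}c_m^2\,g_J(m)\to\frac{\varphi(z)}{2\pi}\int_0^\infty g(\lambda)\lambda^{-3/2}d\lambda. \tag{S3}$$
If we keep only odd $m$, the limit is unchanged when $z=0$ and is halved otherwise.

The next three lemmas are proved in Section S2.

**Lemma S1.** *We have $\omega_m=0$ for even $m$, and (1) holds for odd $m\ge3$. If $r<1$, $J\to\infty$ and $m\theta\to\lambda\in(0,\infty)$ along odd $m$, then $\omega_m\to1-(e^\lambda-\lambda)^{-1}$.*

**Lemma S2.** *Let $P\in\mathcal K$ be a polynomial with $\|P\|=1$. Then $\liminf_{\epsilon\to0}R_\epsilon/\sqrt{2\epsilon}\ge\langle\delta,P\rangle$. If in addition $P$ has degree at most $3J$ and $\langle\delta,P\rangle\ge cJ^{-p}$, then $R_\epsilon\gtrsim\epsilon^{1/2}J^{-p}$ whenever $L\ge C_0J^3$, for a large enough constant $C_0$.*

**Lemma S3.** *Let $r<1$. There is a constant $N_0$ with the following property. Let $N\ge\max(J,N_0)$ be an integer, $\Lambda=\sqrt N$, $0<\epsilon\le1$ and $0<t\le\Lambda$. Then there are bounded real functions $f^\pm$ and $G^\pm$, possibly taking negative values, with*
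$$\sup|f^\pm-1-tG^\pm|\le t\nu,\qquad\nu=N^C\exp\{-c\min(N,\Lambda/\epsilon)\},$$
*such that:*

*(a) $\widehat f^+=\widehat f^-$ on $H$, and $\widehat f^\pm=B_\pm(u_i)B_\pm(u_j)$ on every plane, with $B_\pm(u)=1+O(u^3)$;*

*(b) $G^\pm\ge-3(\epsilon\Lambda)^{-1/2}$, $\|G^\pm\|^2\le C/\Lambda$, and $|\langle\delta,f^+-f^-\rangle|\ge ct/\Lambda$;*

*(c) $G^\pm=\sum_\lambda e^{\mathrm i\lambda Z_0}G^\pm_\lambda(Z_1,\dots,Z_J)$, where $\sum_\lambda\sup|G^\pm_\lambda|\le C$ and every frequency satisfies $\lambda^2\ge\min(N/4,\Lambda/\epsilon)$.*

### S1.2 Proof of Lemma 1

Let $f=1+h\in\Gamma_\epsilon^{\rm pw}$ and $h_i=\mathbb E_*[h\mid Z_i]$. Pairwise independence gives $\Pi h=\sum_{i<j}h_ih_j$, so $\|\Pi h\|\le\sum_i\|h_i\|^2\le2\epsilon$. Thus $h$ belongs to
$$\mathcal C_\epsilon=\{h:\ \|h\|\le\sqrt{2\epsilon},\ \ \|\Pi h\|\le2\epsilon,\ \ h\perp\text{polynomials of degree}\le2\}.$$
This set is convex, symmetric and weakly compact. Adding a constant to $\gamma$ makes $\mathbb E_*(\gamma-\delta)=0$ without changing $\langle\delta-\gamma,h\rangle$. The minimax theorem for a continuous bi-affine function on two convex sets, one of them compact (Sion, 1958), now gives
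$$\inf_\gamma b_\epsilon(\gamma)\le\inf_\gamma\sup_{h\in\mathcal C_\epsilon}\langle\delta-\gamma,h\rangle=\sup\big\{\langle\delta,h\rangle:h\in\mathcal C_\epsilon,\ \widehat h=0\text{ on }H\big\}. \tag{S4}$$
If $h_\epsilon$ is feasible on the right, every weak limit of $h_\epsilon/\sqrt{2\epsilon}$ as $\epsilon\to0$ lies in the unit ball of $\mathcal K$. This proves the upper bound $V_J$. The lower bound follows from Lemma S2, since polynomials are dense in $\mathcal K$. The claims about $\omega_m$ are in Lemma S1. ∎

### S1.3 Proof of Theorem 1

*Part (i).* By (1) and (S2),
$$V_J\lesssim\sum_{m\ge3}m^{-3/2}\,\frac{\min(1,m^2/J^2)}{1+Jr^{2m}}\lesssim J^{-2p}.$$
For $r\le1$ and large $J$, the odd $m\in[J,2J]$ give a matching lower bound. For $r>1$, and for bounded $J$, use $m=3$ or $m=5$. One of $c_3,c_5$ is nonzero, because $z^2-1$ and $z^4-6z^2+3$ have no common root.

In all cases the degrees $m\le3J$ suffice. A polynomial as in the second part of Lemma S2 therefore exists.

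*Part (ii).* We first show that $b_\epsilon(\gamma^{\rm P})/\sqrt{2\epsilon}$ tends to the norm of the projection of $\delta-\gamma^{\rm P}$ on $\mathcal T$. The upper bound follows from $h\in\mathcal C_\epsilon$.

For the lower bound, bounded functions are dense in $\mathcal T$. Indeed, $\Pi$ is a finite combination of conditional expectations and so preserves boundedness, and orthogonality to $1,Z_i,Z_i^2$ can be restored by subtracting small bounded functions of one variable. For bounded $h\in\mathcal T$ and small $\tau$, the function $1+\tau h+\tau^2\sum_{i<j}h_ih_j$ is a density that satisfies conditions 2 and 3. This proves the claim.

To compute the projection, let $w=J^{-1/2}\sum_{j\ge1}x_j$, and define the unit vector $v\in H$ by $v'x=\sqrt{1-\theta}\,x_0-\sqrt\theta\,w$. Let $\pi_k$ be the Binomial$(m,\theta)$ probabilities. Then
$$\frac{(v'x)^m}{\sqrt{m!}}=\sum_{k=0}^m\sqrt{\pi_k}\,E_k,\qquad E_k=\frac{x_0^{m-k}(-w)^k}{\sqrt{(m-k)!\,k!}}, \tag{S5}$$
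and the $E_k$ are orthonormal.

We have $\mathbb E_*[He_m(Z_0)\mid Y]=\sqrt{\pi_0}\,He_m(v'Z)$. So the degree-$m$ part of $\delta-\gamma^{\rm P}$ is $c_m(E_0-\sqrt{\pi_0}\sum_k\sqrt{\pi_k}E_k)$, with squared norm $c_m^2(1-\pi_0)$. Now $\|\Pi E_k\|^2=J^{1-k}$ for $1\le k<m$, the $\Pi E_k$ are orthogonal, and $\pi_m=\theta^m$. For $m\ge3$ the projection on $\mathcal T$ therefore has squared norm
$$c_m^2\,[\,1-\pi_0-\pi_0\pi_1+O(1/J)\,].$$
The bracket is at most $1-\pi_0\le\min(1,m\theta)$, and tends to $1-e^{-\lambda}-\lambda e^{-2\lambda}$ when $m\theta\to\lambda$. Apply (S3) to this sum, and its version for odd $m$ to $V_J$, using Lemma S1. Taking the ratio proves (ii).

The two integrals in $\kappa^2$ equal $2\sqrt\pi-\sqrt{\pi/2}\approx2.292$ and $2\sqrt\pi-\sum_{k\ge1}\Gamma(k-\frac12)(k+1)^{1/2-k}\approx2.062$. ∎

### S1.4 Proof of Theorem 2

*Upper bounds.* By Cauchy–Schwarz and (S2),
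$$b_\epsilon(\gamma^{\rm P})^2\le2\epsilon\sum_mc_m^2\,[1-(1-\theta)^m]\lesssim\epsilon J^{-1/2}.$$
This also gives the required bound on $\inf_\gamma b_\epsilon(\gamma)$ when $L\le J$.

Let $L>J$, and let $h$ be feasible on the right of (S4). Its degree-$m$ part vanishes on $H$, and so has the form $P=SQ$. Expand $P$ and $Q$ in the variables $u$. Since $\|\Pi P\|\le2\epsilon$ and $k!(m-k)!\ge2^{-m}m!$, each two-variable monomial of $P$ has a coefficient of size at most $d=\epsilon C^m/\sqrt{m!}$.

Let $\beta_i$ be the coefficient of $u_i^m$ in $P$. For a pair $i\ne j$, let $q_k$ be the coefficient of $u_i^{m-1-k}u_j^k$ in $Q$. Then $q_0=\beta_i$, $q_{m-1}=\beta_j$ and $|q_k+q_{k-1}|\le d$, so $|q_k-(-1)^k\beta_i|\le md$.

* For odd $m$, it follows that $|\beta_i-\beta_0|\le md$. Reset every $q_k$ to $(-1)^k\beta_0$.
* For even $m$, it follows that $|\beta_i+\beta_j|\le md$ for all $i\ne j$. As there are at least three indices, $|\beta_i|\le2md$. Reset every $q_k$ to zero.

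At most $m(J+1)^2$ coefficients change, each by at most $3md$. The new product $SQ$ lies in $\mathcal K_m$, at distance at most $\epsilon J^3C^m$ from $P$. We do this for $m\le M$ and bound the higher degrees using (S2), which gives
$$\langle\delta,h\rangle\le\sqrt{2\epsilon V_J}+\epsilon J^3C^M+C\epsilon^{1/2}M^{-1/4}.$$
Take $M=\max(2,\lfloor cL\rfloor)$ with $c$ small. Since $J<L$, the middle term is $\lesssim\epsilon^{3/4}L^3\lesssim\epsilon^{1/2}L^{-1/4}$. Theorem 1(i) completes the upper bound.

*Lower bound for $r<1$.* Apply Lemma S3 with $N=\lceil C_1J\rceil$ and $t=c_1\sqrt{\epsilon\Lambda}$, where $c_1$ is small and $C_1$ is large. Then
$$f^\pm\ge1-3c_1-t\nu\ge0,\qquad\|f^\pm-1\|\le t(C\Lambda^{-1/2}+\nu)\le\sqrt{2\epsilon}.$$
By (a), both functions belong to $\Gamma_\epsilon^{\rm pw}$ and give the same law of $Y$. By (b), $R_\epsilon\gtrsim t/\Lambda\asymp\epsilon^{1/2}J^{-1/4}$.

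*Lower bound for $r\ge1$.* Consider an auxiliary model with the same errors and threshold, in which the effect $\xi$ has reference law $\mathcal N(\mu,s_\xi^2)$, with $s_\xi=s_\varepsilon/2$. Apply Lemma S3 to this model, with $N=\lceil C_1(J+L)\rceil$ and $t=\sqrt\Lambda$. Since $N\ge C_1L$ and $\Lambda/\epsilon\ge\Lambda(1+L)$, we have $t\nu\le\epsilon/N$ when $C_1$ is large.

Let $q=c_1\sqrt\epsilon$. Under each of the two signed laws, form $\alpha$ by adding to $\xi$ an independent variable. This variable is zero with probability $q$ and is $\mathcal N(0,s^2)$ otherwise, where $(1-q)s^2=s_\alpha^2-s_\xi^2$. The two resulting signed laws of $(\alpha,\varepsilon_1,\dots,\varepsilon_J)$ have mass one, satisfy conditions 2 and 3, and give the same law of $Y$.

Relative to Lebesgue measure for $\alpha$ and the reference law for the errors, their densities are
$$q\,\varphi_\xi(\alpha)f^\pm+(1-q)\,\varphi_1(\alpha)\bar f^\pm .$$
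Here $\varphi_\xi$ and $\varphi_1$ are the normal densities with mean $\mu$ and variances $s_\xi^2$ and $s_\xi^2+s^2$, and $f^\pm$ is evaluated at $\xi=\alpha$. The function $\bar f^\pm$ averages $f^\pm$ over the conditional normal law of the standardized $\xi$ given the sum. That law has variance $s^2/(s^2+s_\xi^2)\ge3/4$, so the averaging damps frequency $\lambda$ by a factor of at most $e^{-3\lambda^2/8}$. By (c), $\bar f^\pm=1+O(\epsilon/N)$ uniformly, for large $C_1$.

The first term of the density is at least $-3c_1\varphi_\xi$, and $\varphi_\xi\le C\varphi_1$. So the densities are nonnegative for small $c_1$.

Let $\varphi_\alpha$ be the reference density of $\alpha$. Then $\varphi_\xi\le C\varphi_\alpha$. Also $\|\varphi_1/\varphi_\alpha-1\|\lesssim q$, because $s_\xi^2+s^2=s_\alpha^2(1+O(q))$. The $L^2$ distance of each density ratio from one is thus at most
$$C\big(q+qt\Lambda^{-1/2}+\epsilon/N\big)\le\sqrt{2\epsilon}.$$
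Finally, the two targets differ by at least $cqt/\Lambda-C\epsilon/N$. Choosing $c_1$ first and $C_1$ afterwards, we obtain
$$R_\epsilon\gtrsim\epsilon^{1/2}(J+L)^{-1/4}.$$
If $L<C_0J^3$, this bound is also $\gtrsim\epsilon^{1/2}J^{-3/4}\ge\epsilon^{1/2}J^{-p}$. If $L\ge C_0J^3$, Lemma S2 gives $R_\epsilon\gtrsim\epsilon^{1/2}J^{-p}$.

*Lower bound for the PAE.* Since $b_\epsilon(\gamma^{\rm P})\ge R_\epsilon$, only the case of large $J$ and $\epsilon<e^{-J}$ remains. The function $\Delta(Z_0)=\delta-\mathbb E_*[\gamma^{\rm P}\mid Z_0]$ is bounded by one and has mean zero. Its Hermite coefficients are $c_m[1-(1-\theta)^m]$. Hence $\|\Delta\|^2\asymp J^{-1/2}$, and the coefficients of degrees one and two are $O(1/J)$.

Subtracting a function of $Z_0$ of supremum $O(1/J)$ gives a function $h$ orthogonal to $1,Z_0,Z_0^2$. For small $c$, the density $1+c\,\epsilon^{1/2}J^{1/4}h(Z_0)$ belongs to $\Gamma_\epsilon^{\rm pw}$. Under it, the error of the PAE is $c\,\epsilon^{1/2}J^{1/4}\langle\Delta,h\rangle\gtrsim\epsilon^{1/2}J^{-1/4}$. ∎

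## S2 Proofs of technical lemmas

### Proof of Lemma S1

Put $y_i=\sqrt\theta\,u_i=\sqrt{\theta_i}\,x_i$, where $\theta_0=\theta$ and $\theta_j=r^2\theta$. Then $\sum_i\theta_i=1$ and $\theta_i\asymp1/J$. Let $\ell=\sum_iy_i$. For any polynomial $F$ we have $\|\ell F\|\ge\|F\|$, as one sees by rotating $\ell$ into a coordinate.

Suppose $F$ has degree $m-1$ and each of its monomials involves at most two variables. Then any monomial occurs in at most three of the $x_iF$, so
$$\|\ell F\|^2\le3\sum_i\theta_i\|x_iF\|^2\le C(1+m/J)\|F\|^2. \tag{S6}$$

*Order of the weights.* On the plane $(i,j)$, an element $P\in\mathcal K_m$ equals $\beta_iy_i^m+\beta_jy_j^m$. It vanishes when $y_i=-y_j$, so $\beta_i=(-1)^{m+1}\beta_j$. For even $m$, three indices force all $\beta_i=0$, and $\omega_m=0$.

For odd $m$ the $\beta_i$ are equal, and we normalize them to one. The admissible $P$ are then exactly the products $\ell Q$ such that the monomials of $Q$ with at most two variables sum to
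$$Q_0=\sum_iy_i^{m-1}+\sum_{i<j}\sum_{k=1}^{m-2}(-1)^ky_i^{m-1-k}y_j^k .$$
Let $A=m!\sum_i\theta_i^m=m!\,\theta^m(1+Jr^{2m})$. The first sum has squared norm of order $AJ/m$. The second has squared norm of order $AJ^2/m^2$. For the lower bound, keep the monomials $y_i^{m-2}y_j$. For the upper bound, use
$$\theta_i^{m-1-k}\theta_j^k\le\theta_i^{m-2}\theta_j+\theta_j^{m-2}\theta_i,\qquad\sum_{k=1}^{m-2}k!\,(m-1-k)!\le4(m-2)!.$$
Every admissible $P$ has $\|P\|^2\ge\max(A,\|Q_0\|^2)$. By (S6), the choice $P=\ell Q_0$ has $\|P\|^2\lesssim A(1+J/m)^2$. Since $\langle P,E_0\rangle^2=m!\,\theta^m$, (1) follows.

*Upper bound for the limit.* Every $P\in\mathcal K_m$ is orthogonal to $E_1$. It is also orthogonal to $(v'x)^m$, since $\langle P,(v'x)^m\rangle=m!P(v)=0$. For $\|P\|=1$, (S5) and Cauchy–Schwarz give
$$\pi_0\langle P,E_0\rangle^2\le(1-\pi_0-\pi_1)\big(1-\langle P,E_0\rangle^2\big).$$
Hence $\omega_m\le1-\pi_0/(1-\pi_1)$, which tends to $1-(e^\lambda-\lambda)^{-1}$.

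*Lower bound for the limit.* Fix $k_0\ge2$, let $\bar\pi=\sum_{k=2}^{k_0}\pi_k$, and set
$$P_1=E_0-\frac{\sqrt{\pi_0}}{\bar\pi}\sum_{k=2}^{k_0}\sqrt{\pi_k}\,E_k .$$
This homogeneous polynomial in $(x_0,w)$ vanishes at $v$. So $P_1=\ell Q_1$, where $Q_1$ is a combination of the $x_0^{m-1-k}w^k$ with $k<k_0$, and $\|Q_1\|^2\le\|P_1\|^2=1+\pi_0/\bar\pi=O(1)$.

Because $P_1=E_0+O(w^2)$, the polynomials $Q_1$ and $\widetilde Q_0=Q_0/\sqrt{m!\,\theta^m}$ have the same coefficients on $x_0^{m-1}$ and on each $x_0^{m-2}x_j$. The other monomials of $Q_1$ with at most two variables have total squared norm at most $\|Q_1\|^2/J$. The other monomials of $\widetilde Q_0$ have total squared norm at most
$$\frac1{m\theta}\left[J\sum_{k=2}^{m-1}r^{2k}\binom{m-1}{k}^{-1}+J^2m\,r^{2(m-1)}\right]=O(1/J),$$
where we used $r<1$.

Replace the part of $Q_1$ with at most two variables by $\widetilde Q_0$. By (S6), this moves $P_1$ by $O(J^{-1/2})$, to an element $P\in\mathcal K_m$ with $\langle P,E_0\rangle=1$. Hence $\liminf\omega_m\ge\lim\bar\pi/(\pi_0+\bar\pi)$. Let $k_0\to\infty$. ∎

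### Proof of Lemma S2

Define
$$T(u)=4\sin(S/2)\prod_{i=0}^J\cos(u_i/2)-\sin S=\operatorname{Im}\left[4\prod_{i=0}^J\frac{1+e^{\mathrm iu_i}}2-e^{\mathrm iS}\right]. \tag{S7}$$
This function vanishes on $H$ and equals $\sin u_i+\sin u_j$ on the plane $(i,j)$. Write $P=S\,Q(u)$, and set
$$P_\eta=\frac{T(\eta u)}\eta\;Q\!\left(\frac{\sin\eta u_0}\eta,\dots,\frac{\sin\eta u_J}\eta\right).$$
For real $\eta\ne0$ this is a finite exponential sum that vanishes on $H$. On each plane it equals $P$ evaluated at $\sin(\eta u_i)/\eta$ and $\sin(\eta u_j)/\eta$. By the proof of Lemma S1, it therefore equals $B(u_i)+B(u_j)$ there, for a real odd function $B(u)=O(u^3)$.

Define $f^\pm$ by
$$\widehat f^\pm=1\pm\tau P_\eta+\tau^2G,\qquad G=\sum_{i<j}B(u_i)B(u_j).$$
The two transforms agree on $H$ and equal $(1\pm\tau B(u_i))(1\pm\tau B(u_j))$ on each plane. The functions $f^\pm$ are nonnegative if $\tau[P_\eta]+\tau^2[G]\le1$. Moreover,
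$$\|f^\pm-1\|^2\le\tau^2\|P_\eta\|^2+\tau^4\|P_\eta\|^4,\qquad\langle\delta,f^+-f^-\rangle=2\tau\langle\delta,P_\eta\rangle .$$
By dominated convergence in the complex-normal formula for the norm, $P_\eta\to P$ as $\eta\to0$. Letting $\tau\to0$ and then $\eta\to0$ proves the first claim. Since $B$ is purely imaginary on the imaginary axis, the marginal characteristic functions under $f^\pm$ have no real zeros.

For the second claim, $\|Q\|\le\|P\|=1$, so the absolute coefficients of $Q$ sum to at most $e^{CJ^2}$. For complex $|\eta|\le1$ and complex $x$ it follows that
$$|P_\eta(x)|\le\exp\big(CJ^2+CJ\max_i|x_i|\big),$$
and hence $\|P_\eta\|\le e^{CJ^2}$. The map $\eta\mapsto P_\eta$ is holomorphic with $P_0=P$, so Schwarz's lemma gives $\|P_\eta-P\|\le2|\eta|e^{CJ^2}$.

Choose $\eta=e^{-C'J^2}$, with $C'$ so large that this bound is at most $\frac12\langle\delta,P\rangle$. All frequencies of $P_\eta$ and $G$ then have bounded length. Their absolute coefficients sum to at most $e^{CJ^2}\eta^{-6J}$. Thus $[P_\eta]+[G]\le e^{CJ^3}$. For $L\ge C_0J^3$, the choice $\tau=\sqrt\epsilon/4$ gives $f^\pm\in\Gamma_\epsilon^{\rm pw}$ and $R_\epsilon\ge\frac18\sqrt\epsilon\,\langle\delta,P\rangle$. ∎

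### Proof of Lemma S3

The two functions will share a narrow peak in $Z_0$ and differ by an oscillation that fits under that peak. We call an exponential sum $P$ *negligible* if $[P]\le\nu$, for suitable constants in $\nu$. Since $J\le N$, this property is preserved under sums over pairs and under multiplication by powers of $N$. Let $w_i=e^{\mathrm iu_i/\Lambda}$ and $\varrho=e^{-2/N}$.

*Step 1: extension from a plane.* Let $D(u_i,u_j)$ be a real Laurent polynomial in $w_i,w_j$ that vanishes when $u_i=0$, when $u_j=0$, and when $u_i+u_j=0$. Let $|D|_1$ be the sum of its absolute coefficients. Let $d$ bound the sum of the absolute exponents in each of its terms.

The coefficients of $D$ sum to zero along each lattice line parallel to $(1,1)$. Taking partial sums along these lines gives $D=(1-w_i^{-1}w_j^{-1})D_1$. Here $|D_1|_1\le d|D|_1$, the frequencies of $D_1$ lie in the convex hull of those of $D$, and $D_1$ vanishes on both axes. Therefore
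$$\operatorname{Ext}D=\operatorname{Re}\big\{(1-e^{-\mathrm iS/\Lambda})D_1\big\}$$
equals $D$ on the plane $(i,j)$, and vanishes on $H$ and on all other planes. The frequency of $e^{-\mathrm iS/\Lambda}$ has squared length $(1+Jr^2)/N\le2$, and its inner product with any frequency of $D_1$ is at most $d/N$ in size. Consequently,
$$[\operatorname{Ext}D]\le C\,d\,e^{d/N}\,|D|_1\max_ke^{|k|^2/2}, \tag{S8}$$
where $k$ ranges over the frequencies of $D$.

*Step 2: the marginals.* By the formula for the Poisson kernel,
$$g(x):=\frac1N\sum_{M\in\mathbb Z}\varrho^{|M|}\cos\frac{Mz}\Lambda\cos\frac{Mx}\Lambda\ \asymp\ \frac1{N^2}\sum_\pm\big|1-\varrho e^{\mathrm i(x\pm z)/\Lambda}\big|^{-2}. \tag{S9}$$
Let $M_1=\Lambda^{3/2}\epsilon^{-1/2}$, and let $g_1$ consist of the terms of $g$ with $|M|>M_1$. Then
$$|g-g_1|\le3M_1/N=3(\epsilon\Lambda)^{-1/2}.$$
The translates of $\varphi$ by multiples of the period $2\pi\Lambda$ have a bounded sum. Parseval's identity on one period thus gives $\|g(Z_0)\|^2+\|g_1(Z_0)\|^2\le C/\Lambda$.

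Let $a_M=N^{-2}(M-N)\varrho^M\cos(Mz/\Lambda)$ for $M>N$, so that $\sum|a_M|\le C$. Define
$$\psi_M(u)=\sin\frac{Mu}\Lambda-M\sin\frac u\Lambda,\qquad\chi_M(u)=\cos\frac{Mu}\Lambda-1+M^2\Big(1-\cos\frac u\Lambda\Big),$$
$$\psi=\sum_{M>N}a_Me^{-M^2/2N}\psi_M,\qquad\chi=\frac2N\sum_{M>M_1}\varrho^M\cos\frac{Mz}\Lambda\;e^{-M^2/2N}\chi_M .$$
The function $\psi$ is odd, $\chi$ is even, and both are $O(u^3)$. Up to negligible terms, $\chi(u_0)$ is the transform of $g_1(Z_0)$, and $\psi(u_0)$ is that of $\sum a_M\sin(MZ_0/\Lambda)$. In particular, $[\chi(u_0)]+[\psi(u_0)]\le C$.

For $j\ge1$, both $\chi(u_j)$ and $\psi(u_j)$ are negligible, since their $M$-th terms carry the factor $e^{-(1-r^2)M^2/2N}$. We take $B_\pm=1+t\chi\pm c_0t\psi$, with $c_0\in(0,1]$ chosen in Step 5.

*Step 3: the joint laws.* Suppose that $P^{(1)}$ and $P^{(2)}$ vanish on $H$, and that on each plane
$$P^{(1)}=\psi(u_i)+\psi(u_j),\qquad P^{(2)}=\psi(u_i)\chi(u_j)+\chi(u_i)\psi(u_j).$$
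Then property (a) holds for
$$\widehat f^\pm=1+t\sum_i\chi(u_i)+t^2\sum_{i<j}\big\{\chi(u_i)\chi(u_j)+c_0^2\psi(u_i)\psi(u_j)\big\}\pm c_0t\big(P^{(1)}+tP^{(2)}\big).$$
The sum over pairs is negligible by Step 2.

To obtain $P^{(2)}$, apply Step 1 to each $\psi_M(u_i)\chi_{M'}(u_j)+\chi_{M'}(u_i)\psi_M(u_j)$. Then sum over $M$, $M'$ and $i<j$, with the coefficients of Step 2. At least one of $i,j$ is an error coordinate, whose frequency is multiplied by $r$. By (S8), the contribution of $(M,M')$ is at most a polynomial in $M,M'$ times
$$e^{-(M+M')/N}\,e^{-(1-r^2)\min(M,M')^2/2N}.$$
Hence $P^{(2)}$ is negligible.

To obtain $P^{(1)}$, let $A_0=1$ and
$$A_l=\begin{cases}1+l^2\Big\{\prod_{j\ge1}\big(1+l^{-2}(w_j^{-l}-1)\big)-1\Big\}&\text{if }1\le l\le\Lambda,\\[4pt] 1+\sum_{j\ge1}(w_j^{-l}-1)&\text{if }l>\Lambda,\end{cases}$$
$$U_M=\operatorname{Im}\Big\{(1-e^{-\mathrm iS/\Lambda})\sum_{l=0}^{M-1}w_0^{M-l}A_l\Big\}.$$
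The function $U_M$ vanishes on $H$. On a plane $(0,j)$ we have $A_l=w_j^{-l}$, so the sum telescopes and $U_M=\sin(Mu_0/\Lambda)+\sin(Mu_j/\Lambda)$.

On a plane with $i,j\ge1$, let $D_M^{ij}=\sin(Mu_i/\Lambda)+\sin(Mu_j/\Lambda)-U_M$. This function satisfies the conditions of Step 1, with $d\le M+1$ and $|D^{ij}_M|_1\le CM^3$. Its frequencies have $|k|^2\le r^2(M^2+1)/N$. With $T$ as in (S7), the function
$$P^{(1)}=\sum_{M>N}a_Me^{-M^2/2N}\Big\{U_M+\sum_{1\le i<j}\operatorname{Ext}D_M^{ij}-M\,T(u/\Lambda)\Big\}$$
has the required values on $H$ and on all planes. By (S8) and $[T(u/\Lambda)]\le5e$, everything except the contribution of the $U_M$ is negligible.

*Step 4: the oscillation fits under the peak.* Write $l'=l+\sigma$ for $\sigma\in\{0,1\}$. The contribution of the $U_M$ is the transform of
$$\operatorname{Im}\sum_{l\ge0}\sum_{\sigma=0}^1(-1)^\sigma K_{l\sigma}(Z_0)\,A_{l\sigma}(Z_1,\dots,Z_J), \tag{S10}$$
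where $A_{l\sigma}$ has transform $A_l\prod_{j\ge1}w_j^{-\sigma}$, and
$$K_{l\sigma}(x)=\sum_{M>\max(N,l)}a_M\,e^{-Ml'/N+l'^2/2N}\,e^{\mathrm i(M-l')x/\Lambda}.$$

We have
$$|A_{l\sigma}|\le C(1+l)^2e^{r^2l'^2/2N}. \tag{S11}$$
For $l=0$ this follows from $J\le N$. For $1\le l\le\Lambda$ it holds because
$$\big\{(1-l^{-2})e^{r^2\sigma^2/2N}+l^{-2}e^{r^2l'^2/2N}\big\}^J\le(1+C/N)^J\le C.$$
For $l>\Lambda$ there are $2J+1\le3l^2$ terms, each of weight at most $e^{r^2(l'^2+J)/2N}$.

Since $M\ge l'$ in the sum defining $K_{l\sigma}$, we always have $|K_{l\sigma}|\le Ce^{-l'^2/2N}$. By (S11), the terms of (S10) with $l>N/2$ are therefore uniformly bounded in total by $N^Ce^{-cN}$. Let $W$ be the sum of the terms with $l\le N/2$.

For these terms the sum over $M$ is explicit. Put $\zeta_\pm=\varrho\,e^{-l'/N}e^{\mathrm i(x\pm z)/\Lambda}$, and note that
$$\sum_{M>N}(M-N)\zeta_\pm^M=\frac{\zeta_\pm^{N+1}}{(1-\zeta_\pm)^2}.$$
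For $|y|\le1$ and $0\le s\le1$ we have $|1-y|\le2|1-sy|$. Comparing with (S9) gives $|K_{l\sigma}(x)|\le Ce^{-l'+l'^2/2N}g(x)$. Since $l'\le3N/4$, (S11) now yields
$$|W|\le C\,g(Z_0)\sum_{l\ge0}(1+l)^2e^{-l/4}\le C_2\,g(Z_0).$$

*Step 5: conclusion.* Set $c_0=\min(1,1/C_2)$ and $G^\pm=g_1(Z_0)\pm c_0W$. Steps 2–4 give $\sup|f^\pm-1-tG^\pm|\le t\nu$. They also give $G^\pm\ge g_1-g\ge-3(\epsilon\Lambda)^{-1/2}$ and $\|G^\pm\|^2\le C/\Lambda$.

The frequencies in $Z_0$ are at least $\Lambda/2$ in size in $W$, and at least $M_1/\Lambda=\sqrt{\Lambda/\epsilon}$ in $g_1$. Absolute summability follows from (S11) and $\sum_{M>N}|a_M|e^{-Ml'/N}\le Ce^{-l'}$. This proves (c).

It remains to separate the targets. The function $\mathbb E_*[f^+-f^-\mid Z_0]$ has transform $2c_0t\psi(u_0)$. Integration by parts gives
$$\int_{-\infty}^z\sin(\lambda x)\varphi(x)\,dx=-\varphi(z)\frac{\cos\lambda z}\lambda+O(\lambda^{-2}).$$
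Therefore
$$\frac{\langle\delta,f^--f^+\rangle}{2c_0t}=\frac{\varphi(z)\Lambda}{N^2}\sum_{M>N}\Big(1-\frac NM\Big)\varrho^M\cos^2\frac{Mz}\Lambda+O(N^{-1}+\nu).$$
The weights $(1-N/M)\varrho^M$ are unimodal, are at most one, and have a sum of order $N$. If $z\ne0$, the partial sums of $\cos(2Mz/\Lambda)$ are $O(\Lambda)$ for large $N$. Summation by parts then shows that the displayed sum is of order $N$, as it also is for $z=0$. Since $\nu\le N^Ce^{-c\Lambda}$, the right-hand side is at least $c/\Lambda$ for $N\ge N_0$. This completes the proof of (b). ∎
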